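# Causal inference for interfering units in clusters of any size: sharp rates for cluster and population level allocation programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Papadogeorgou, Mealli and Zigler introduced covariate-dependent treatment allocation programs under partial interference and proved that weighting estimators of their effects are asymptotically normal. Their positivity condition bounds the cluster size. We remove this bound while leaving interference within clusters arbitrary. We work in their logistic random-intercept treatment model, with unknown slopes and with the normal intercept distribution replaced by an unknown smooth density. For every counterfactual distribution $F$ of the cluster-average propensity, we determine the minimax rate in terms of $F$, the number of clusters $N$ and the largest cluster size $n$. The rate is attained by a weighting estimator that uses no outcome model. For a cluster-level program it is $n^{1/4}/\sqrt N$: normal-based inference is valid when $n=o(N^2)$, and otherwise no estimator is uniformly consistent. For a population-level program, consistency uniformly in the cluster size is possible exactly when $F$ has a density, and root-$N$ inference exactly when that density is square integrable.

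## 1 Introduction

When units interact, the outcome of one can depend on the treatments of many others. Partial interference confines this dependence to known clusters (Sobel, 2006; Hudgens and Halloran, 2008). In observational studies, effects can then be estimated by weighting with the cluster-level propensity score (Tchetgen Tchetgen and VanderWeele, 2012).

Papadogeorgou, Mealli and Zigler (2019), henceforth PMZ, defined estimands for programs under which treatment uptake still depends on covariates; see also Barkley et al. (2020). A *cluster-level* program fixes the average propensity of treatment in each cluster. A *population-level* program fixes only the distribution of that average across clusters. The main theorems of PMZ give asymptotic normality for a known or parametric propensity score. They assume that each cluster treatment vector has probability above a constant $\rho$, so no cluster can have more than $\log_2(1/\rho)$ units.

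Later work has developed in three directions. Park and Kang (2022) and Lee, Zeng and Hudgens (2025) constructed efficient estimators with flexibly estimated nuisance functions. They keep cluster sizes bounded and estimate an outcome regression. Methods suited to larger clusters restrict the outcomes, through stratified interference (Liu and Hudgens, 2014; Kilpatrick et al., 2021), additivity (Zhang and Imai, 2023) or a low-rank structure (Sengupta, Imai and Papadogeorgou, 2025). Finally, for experiments with a known design there are results without exposure mappings (He and Tchetgen Tchetgen, 2026) and minimax theories (Kandiros, Harshaw and Sävje, 2026; Karwa and Airoldi, 2026). For evaluating a new policy under unrestricted local interference, the consistency condition of Loomba and Eckles (2026) allows neighborhoods of logarithmic size.

We show that the estimands of PMZ require neither small clusters nor a restriction on interference. The reason is the random intercept in their treatment model. Among clusters of size $n$, a fraction of order $n^{-1/2}$ have an intercept so close to that of the program that their treatments look as if the program had assigned them. We use this to obtain the sharp rate for every population-level program, together with confidence intervals, without a parametric form for the intercept distribution. To our knowledge, no earlier result gives such rates with an unknown propensity score and arbitrary interference in growing clusters.

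Several ingredients have precedents. That a smooth mixture dominates its components up to a polynomial factor underlies Clarke and Barron (1990). Our rate balances $L^1$ and $L^2$ terms, as does the known-propensity bandit risk of Ma et al. (2022). Weighting by an undersmoothed propensity estimate goes back to Hirano, Imbens and Ridder (2003). Our estimate is a least-squares density fit in the manner of Kanamori, Hido and Sugiyama (2009), with leverages capped as in Cohen et al. (2015). Slopes are estimated by conditional likelihood (Chamberlain, 1980), and standard errors by batching (Ibragimov and Müller, 2010).

The estimands are recalled in §2, and §3 defines the rate attached to a program. Estimators, asymptotic results and lower bounds are in §4, and §5 discusses limitations. Proofs are in the appendices.

## 2 Estimands under partial interference

We observe $N$ independent and identically distributed clusters. Cluster $i$ has $n_i$ units, treatment vector $\mathbf A_i\in\{0,1\}^{n_i}$, potential outcomes $Y_{ij}(\mathbf a)$ and observed outcomes $Y_{ij}=Y_{ij}(\mathbf A_i)$. Its covariates $\mathbf L_i$ include $n_i$, unit-level vectors $L_{ij}\in\mathbb R^p$ and a cluster-level vector $W_i\in[0,1]^d$. Either $p$ or $d$ may be zero.

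Limits are taken as $N\to\infty$, and the law of a cluster may change with $N$. Our results therefore hold uniformly over laws that satisfy the assumptions with the same constants.

***2.1 Average potential outcome.*** Let $P_\alpha(\cdot\mid\mathbf L_i)$ be a counterfactual distribution of $\mathbf A_i$. The group average potential outcome is
$$
\overline Y_i(a;\alpha)=\frac1{n_i}\sum_{j=1}^{n_i}\sum_{\mathbf a}Y_{ij}(\mathbf a)\,P_\alpha(\mathbf A_i=\mathbf a\mid A_{ij}=a,\mathbf L_i).
$$
Direct effects contrast its expectation at $a=1$ and $a=0$. Indirect effects contrast two values of $\alpha$.

***2.2 Covariate-dependent allocation programs.*** For a slope $\delta'$, the program $P_{\alpha,\delta'}$ of PMZ treats units independently with probabilities
$$
p_{ij}=\operatorname{expit}(\xi_i^\alpha+L_{ij}^T\delta'),\qquad\text{where }\xi_i^\alpha\text{ solves }\ \frac1{n_i}\sum_jp_{ij}=\alpha. \tag{2.1}
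$$
Cluster-level terms are absorbed by $\xi_i^\alpha$. In their simulations and application, PMZ take the slope to be that of the observed treatment process. We do the same from §4.2 on, and we account for its estimation.

## 3 Population-level programs and their rates

Fix $\alpha_0\in(0,1/2)$ and finite signed measures $H_0,H_1$ on $[\alpha_0,1-\alpha_0]$, not both zero. Our target is
$$
\theta=E\sum_{a=0}^1\int\overline Y_i(a;\alpha)\,dH_a(\alpha).
$$
This covers the super-population average potential outcomes, direct effects and indirect effects of PMZ. Point masses give cluster-level programs. Let $F$ be $|H_0|+|H_1|$ normalized to a probability measure. For an average potential outcome or a direct effect, $F$ is the counterfactual distribution of $\alpha$ itself.

Suppose that $n_i\le n$. Divide $[0,1]$ into $J=\lceil\sqrt n\rceil$ equal bins, and let $h$ be the histogram density of $F$, equal to $JF(I)$ on bin $I$. Define $\varepsilon=\varepsilon(N,n,F)$ as the unique positive solution of
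$$
\int_0^1h\min\Big\{1,\frac{h}{N\varepsilon}\Big\}\,d\alpha=\varepsilon. \tag{3.1}
$$
This number will be the minimax rate.

**Proposition 1.**

(a) *We have $1/(2\sqrt N)\le\varepsilon\le1$. Also $\varepsilon^2\le N^{-1}\int h^2$, with equality if $J\le N$.*

(b) *If $F$ has an atom, then $\varepsilon\asymp\min(1,n^{1/4}/\sqrt N)$.*

(c) *$\sup_n\varepsilon\to0$ if and only if $F$ has a Lebesgue density.*

(d) *$\sup_n\varepsilon=O(N^{-1/2})$ if and only if $F$ has a square-integrable density.*

*Parts (c) and (d) also hold with the supremum restricted to $n\ge n_0$, for any fixed $n_0$.*

## 4 Estimating the population average potential outcome

**Assumption 1** (Positivity and ignorability). *The propensity score $f(\mathbf a\mid\mathbf L_i)=P(\mathbf A_i=\mathbf a\mid\mathbf L_i)$ is positive for all $\mathbf a$, and $\mathbf A_i$ is independent of the potential outcomes given $\mathbf L_i$.*

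No lower bound on $f$ is imposed. The estimator of PMZ averages
$$
Z_i=\sum_a\int\frac1{n_i}\sum_j\frac{P_\alpha(\mathbf A_{i,-j}\mid A_{ij}=a,\mathbf L_i)}{f(\mathbf A_i\mid\mathbf L_i)}I(A_{ij}=a)Y_{ij}\,dH_a(\alpha).
$$
Summing over the values of $\mathbf A_i$ shows that $EZ_i=\theta$ whenever $Z_i$ is integrable.

***4.1 Asymptotic results for a known or parametric propensity score.*** We begin with a preliminary sharpening of the PMZ theorems, valid for any program. Consider a correctly specified model $f(\cdot\,;\gamma)$ of fixed dimension, with score $\psi_i(\gamma)$ and true value $\gamma_0$. Write $\psi_i=\psi_i(\gamma_0)$. Let $\widehat Z_i$ be $Z_i$ computed at an estimate $\widehat\gamma$, and let $\widehat\theta_{\rm par}$ be the mean of the $\widehat Z_i$.

**Theorem 1.** *Let Assumption 1 hold. Suppose that $v^2=EZ_i^2\in(0,\infty)$ and that $E[Z_i^2I(|Z_i|>xv\sqrt N)]=o(v^2)$ for every $x>0$. Suppose also that:*

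1. *$E\psi_i=0$, $|\psi_i|^2$ is uniformly integrable, and $\mathcal I=E\psi_i\psi_i^T$ has a bounded inverse;*
2. *$|\psi_i(\gamma)-\psi_i|\le D_i|\gamma-\gamma_0|$ on a ball of fixed radius around $\gamma_0$, with $D_i$ uniformly integrable;*
3. *$\widehat\gamma-\gamma_0=N^{-1}\sum_i\mathcal I^{-1}\psi_i+o_P(N^{-1/2})$.*

*Then, with $\Lambda=E(Z_i\psi_i)$,*
$$
\widehat\theta_{\rm par}-\theta=\frac1N\sum_i(Z_i-\theta-\Lambda^T\mathcal I^{-1}\psi_i)+o_P(v/\sqrt N).
$$
*Let $V=\operatorname{Var}Z_i-\Lambda^T\mathcal I^{-1}\Lambda$, and let $\widehat V$ be its sample analogue at $\widehat\gamma$. If $\liminf V/v^2>0$, then $(N/\widehat V)^{1/2}(\widehat\theta_{\rm par}-\theta)\to_dN(0,1)$. For known $f$, omit conditions 1–3 and the score terms.*

For a fixed law, the condition on $Z_i$ is just a finite second moment. Conditions 1–3 follow from the regularity conditions of PMZ and the likelihood identities used in their proof. By the Cramér–Wold device, the expansion therefore contains their Theorems 1–3, with the matrix $D_{22}$ in their Theorem 3 read as the covariance of the *estimated* group averages.

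Theorem 1 does not say how $v$ depends on the cluster size, and it still needs a parametric model. The main results address both points.

***4.2 A semiparametric model for the propensity score.***

**Assumption 2** (Random intercept). *Given $\mathbf L_i$ and an unobserved $b_i$, the $A_{ij}$ are independent with probabilities $\operatorname{expit}(b_i+L_{ij}^T\delta)$. Given $\mathbf L_i$, the variable $\operatorname{expit}(b_i)$ has density $u(\cdot,W_i)$. The function $u$ lies in a fixed Hölder ball of order $\beta>d+1$ on $[0,1]^{d+1}$. Moreover $u(t,w)\ge u_0(t)$, where $u_0$ is a fixed function, continuous and positive on $(0,1)$.*

**Assumption 3** (Bounds). *For fixed $M,c_0>0$, all of $|Y_{ij}(\mathbf a)|$, $|L_{ij}|$ and $|\delta|$ are at most $M$, and*
$$E\Big[\frac1{n_i}\sum_j(L_{ij}-\bar L_i)(L_{ij}-\bar L_i)^T\Big]\succeq c_0I_p .$$

Both $\delta$ and $u$ are unknown, and the program is $P_\alpha=P_{\alpha,\delta}$. Assumption 2 includes the model of PMZ, in which $b_i$ is normal with mean linear in $W_i$, because the logit-normal density is infinitely differentiable on the closed cube. Outcomes may depend arbitrarily on the whole treatment vector, on the covariates and on each other.

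***4.3 The estimator.*** Put $S_i=\sum_jA_{ij}$ and $X_i=(i,S_i)$. Let $q_{i\alpha}(s;\delta')$ be the probability of $S_i=s$ under (2.1). Let $\pi_i(s;t,\delta')$ be the same probability with $\operatorname{logit}t$ in place of $\xi_i^\alpha$. For a function $v$ on $[0,1]^{d+1}$, define
$$
(\mathcal R_{\delta'}v)(i,s)=n_i\int_0^1\pi_i(s;t,\delta')\,v(t,W_i)\,dt .
$$
Then $r=\mathcal R_\delta u$ satisfies $r(i,s)=n_iP(S_i=s\mid\mathbf L_i)$.

Under both $f$ and $P_\alpha$, the law of $\mathbf A_i$ given $(S_i,\mathbf L_i)$ is proportional to $\exp(\sum_ja_jL_{ij}^T\delta)$. This factor cancels from the weights, so
$$
Z_i=\frac{U_i(\delta)}{r(X_i)},\qquad
U_i(\delta')=\sum_a\int q_{i\alpha}(S_i;\delta')\sum_j\frac{I(A_{ij}=a)Y_{ij}}{P_{\alpha,\delta'}(A_{ij}=a\mid\mathbf L_i)}\,dH_a(\alpha). \tag{4.1}
$$
Since $r$ is linear in $u$, it can be estimated by ridge regression. Fix $\beta_0\in(d+1,\beta)$ and put $\varrho=(d+1)/(2\beta_0)<1/2$.

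*Step 1: slopes.* Form disjoint batches $b=0,\dots,B$ of $m=\lfloor N/(B+1)\rfloor$ clusters each. In each cluster choose $\lfloor n_i/2\rfloor$ disjoint pairs of units uniformly at random. Let $\widehat\delta_b$ maximize
$$
\sum_{i\in\text{batch }b}\frac1{n_i}\sum_{\text{pairs }(j,k)}I(A_{ij}\ne A_{ik})\log\operatorname{expit}\{(A_{ij}-A_{ik})(L_{ij}-L_{ik})^T\delta'\}, \tag{4.2}
$$
and set $\widehat\delta_b=0$ if there is no unique maximizer.

*Step 2: features.* Put $\eta=(\log N)/\sqrt m$. Let $\delta^{(0)}=\widehat\delta_0$, and for $l=1,\dots,p$ obtain $\delta^{(l)}$ by adding $\eta$ to coordinate $l$ of $\widehat\delta_0$. Let $T_k$ denote the tensor Chebyshev polynomials on $[0,1]^{d+1}$, so that $|T_k|\le1$. The feature vector $\phi$ has entries
$$
(1+|k|)^{-\beta_0}\,\mathcal R_{\delta^{(l)}}T_k,\qquad 0\le l\le p,\quad k\in\mathbb N_0^{d+1},\quad |k|\le N^{1/(d+1)} .
$$

*Step 3: denominators.* Within a batch $b\ge1$, let $\nu$ give mass $1/(mn_i)$ to each point $(i,s)$ with $0\le s\le n_i$. Solve
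$$
\Sigma=\frac{I}{NB}+\int\lambda\,\phi\phi^Td\nu,\qquad \ell=\phi^T\Sigma^{-1}\phi,\qquad\lambda=\min(1,m/\ell) \tag{4.3}
$$
by iterating from $\lambda\equiv1$. The matrices decrease in the positive semidefinite order and are bounded below by $I/(NB)$, so they converge to a solution. Set
$$
\widehat r(x)=\phi(x)^T\Sigma^{-1}\frac1m\sum_{i\in\text{batch }b}\lambda(X_i)\phi(X_i).
$$

*Step 4: weighting.* Let $r_0(i,s)=\exp\{-n_i\operatorname{dist}(s/n_i,[\alpha_0,1-\alpha_0])^2/8\}$, and define
$$
\widehat\theta_b=\frac1m\sum_{i\in\text{batch }b}\frac{\lambda(X_i)\,U_i(\widehat\delta_b)}{\max\{\widehat r(X_i),\,r_0(X_i)/B\}},\qquad
\widehat\theta=\frac1B\sum_{b=1}^B\widehat\theta_b,\qquad
\widehat\sigma^2=\sum_{b=1}^B\frac{(\widehat\theta_b-\widehat\theta)^2}{B(B-1)}.
$$

***4.4 Asymptotic results for clusters of any size.***

**Theorem 2.** *Let Assumptions 1–3 hold, and let $n_i\le n$, where $n=n_N$ is an arbitrary sequence.*

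(i) *There is a constant $B_0$ such that $\widehat\theta-\theta=O_P(\varepsilon)$ for every fixed $B\ge B_0$.*

(ii) *Suppose that one of the following holds:*

- (a) *$n=o(N^2)$ and $B=\lceil\log(N/J)\rceil$;*
- (b) *$F$ has a square-integrable density, $B\to\infty$, $B\le\log N$, and*
$$B^{2+4/(1-2\varrho)}\sup_n\int h^2I(h>N^{1/4})=O(1).$$

*Then, for $z>0$, the interval $\widehat\theta\pm z\max(\widehat\sigma,B^{-1/8}\varepsilon)$ has length $O_P(\varepsilon)$ and asymptotic coverage at least $P\{|N(0,1)|\le z\}$. If in addition*
$$
\liminf\frac{E\operatorname{Var}(Z_i\mid\mathbf A_i,\mathbf L_i)}{N\varepsilon^2}>0, \tag{4.4}
$$
*then $(\widehat\theta-\theta)/\widehat\sigma\to_dN(0,1)$.*

In case (b) the cluster sizes are unrestricted and $\varepsilon\asymp N^{-1/2}$. The supremum in (b) tends to zero and depends only on $F$ and $N$, so a suitable $B$ always exists. For a bounded density, $B=\lfloor\log N\rfloor$ works.

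Condition (4.4) excludes a degenerate limit and is not needed for coverage. It holds, for example, for an average potential outcome when $n_i=n$ and the outcomes contain an independent additive cluster effect of fixed positive variance (Appendix D).

***4.5 Optimality.*** Call $\theta$ *sign-separated* if, for each $a$, the positive and negative parts of $H_a$ have disjoint closed supports. All average potential outcomes and direct effects are sign-separated. So are all indirect effects between finitely supported distributions, which are the indirect effects for which PMZ give asymptotic results.

**Theorem 3.** *Let $\theta$ be sign-separated. There are constants $c>0$ and $n_0$ such that the following holds for all $N$ and all $n\ge n_0$. Fix any law of $(\mathbf L_i,\mathbf A_i)$ that satisfies Assumptions 2 and 3 with $n_i=n$. Every estimator $\widetilde\theta$, even one that uses this law, satisfies*
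$$
\sup P(|\widetilde\theta-\theta|\ge c\varepsilon)\ge1/4,
$$
*where the supremum is over outcome laws satisfying Assumptions 1 and 3.*

Take $c_0$ small enough that the model contains laws with each constant cluster size $n\ge2$. Theorems 2 and 3 and Proposition 1 then give the following.

**Corollary 1.** *For sign-separated $\theta$ and $n\ge n_0$, the minimax rate in probability over laws with $n_i\le n$ is $\varepsilon(N,n,F)$, whether or not the propensity score is known. In particular:*

1. *If $F$ has an atom, a uniformly consistent estimator exists if and only if $n=o(N^2)$.*
2. *An estimator that is consistent uniformly over all cluster sizes exists if and only if $F$ has a density.*
3. *An estimator that is root-$N$ consistent uniformly over all cluster sizes exists if and only if $F$ has a square-integrable density.*

## 5 Discussion

PMZ motivated population-level programs by their relevance to policy. Corollary 1 gives a statistical reason for them as well. When clusters are large, a continuous distribution of coverage can be evaluated at the root-$N$ rate, whereas any fixed discrete approximation to it cannot. Fixing coverage exactly costs a factor $n^{1/4}$.

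The results have limits. They need a random intercept that does not confound the outcomes, and a program that keeps the observed covariate slopes. Both features are taken from the analysis of PMZ. We obtain optimal rates but not optimal constants, so for small clusters the efficient estimators cited in §1 may have lower variance. We do not claim that $\beta>d+1$ is the weakest sufficient smoothness. For contrasts that are not sign-separated, Theorem 2 holds, but cancellation may permit a faster rate. We have not studied the finite-sample behavior of the estimator.

# Appendices

The letters $c,C$ denote positive constants that depend only on $H_0,H_1,\alpha_0,\beta_0,p,d$ and the fixed quantities in the assumptions. Slopes $\delta'$ range over $|\delta'|\le M+1$.

## A Proofs of the preliminary results

**Proof of Proposition 1.** Equation (3.1) gives $\varepsilon\le1$, $N\varepsilon^2\le\int h^2$, and
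$$
\int hI(h>N\varepsilon)\le\varepsilon,\qquad\int h^2I(h\le N\varepsilon)\le N\varepsilon^2. \tag{A.1}
$$

(a) By (A.1) and Cauchy–Schwarz, $1=\int h\le\varepsilon+\sqrt N\varepsilon$. Also
$$\max h\le\Big(J\int h^2\Big)^{1/2}. \tag{A.2}$$
Hence $(N^{-1}\int h^2)^{1/2}$ solves (3.1) when $J\le N$.

(b) We have $\int h^2\le J$. An atom of mass $c$ gives $\varepsilon\ge c\min\{1,cJ/(N\varepsilon)\}$.

(c) If $F$ has a density, its histograms are conditional expectations of that density and are uniformly integrable. Since $N\varepsilon\ge\sqrt N/2$, the left side of (3.1) tends to zero uniformly in $n$.

Otherwise some compact Lebesgue-null set has $F$-mass $c>0$. Fix $N$ and let $n\to\infty$. The bins meeting this set have total length tending to zero, so those among them with $h\le N$ carry vanishing mass. Then (A.1) gives $\liminf_n\varepsilon\ge c$.

(d) Sufficiency follows from (a) and Jensen's inequality. Conversely, fix $n$ and take $N\ge J$ in (a). This shows that the histograms are bounded in $L^2$. They converge weakly to $F$ as measures, so any weak $L^2$ limit point is a density of $F$. ∎

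**Proof of Theorem 1.** The vector $(Z_i/v,\psi_i)$ has bounded second moments and satisfies the Lindeberg condition. By truncation, its sample first and second moments differ from their expectations by $o_P(1)$. Moreover,
$$
\max_i|Z_i|=o_P(v\sqrt N),\qquad\max_i|\psi_i|=o_P(\sqrt N),\qquad\max_iD_i=o_P(N).
$$
Put $\Delta=\widehat\gamma-\gamma_0=O_P(N^{-1/2})$. The log-propensity of cluster $i$ changes by $\psi_i^T\Delta+O(D_i|\Delta|^2)$, which is $o_P(1)$ uniformly in $i$. So, with probability tending to one, for all $i$,
$$
\widehat Z_i=Z_i\{1-\psi_i^T\Delta+O((|\psi_i|^2+D_i)|\Delta|^2)\}.
$$
The average remainder is at most $\max_i|Z_i|\cdot O_P(1/N)=o_P(v/\sqrt N)$. Since $N^{-1}\sum Z_i\psi_i=\Lambda+o_P(v)$, the expansion follows, and the Lindeberg theorem applies to its leading term.

Finally, $\widehat Z_i=Z_i\{1+o_P(1)\}$ uniformly in $i$, and
$$N^{-1}\sum_i|\psi_i(\widehat\gamma)-\psi_i|^2\le|\Delta|^2\max_iD_i\cdot N^{-1}\sum_iD_i=o_P(1).$$
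Thus $\widehat V=V+o_P(v^2)$. ∎

## B The distribution of the number of treated units

In Lemmas 1 and 2 we consider one cluster, drop the index $i$, and write $n$ for its size. Put $\sigma_\alpha^2=1+n\alpha(1-\alpha)$.

**Lemma 1.** *The probability $q_\alpha(s;\delta')$ and its derivatives in $\delta'$ of orders one and two are bounded in absolute value by*
$$
C\sigma_\alpha^{-1}e^{-|s-n\alpha|/\sigma_\alpha}\quad(0<\alpha<1), \tag{B.1}
$$
*and by*
$$
Cn^{-1/2}e^{-(s-n\alpha)^2/(2n)}\quad(\alpha_0\le\alpha\le1-\alpha_0). \tag{B.2}
$$
*The integral of (B.1) over $\alpha$ is at most $C/n$.*

**Proof.** Put $v_j=p_j(1-p_j)$ and $V=\sum v_j$. The logits differ from each other by at most a constant, so $V\asymp n\alpha(1-\alpha)$.

Let dots denote derivatives in $\delta'$ along a unit vector, and let $x_j$ be the component of $L_j$ in that direction. Mixed derivatives follow by polarization. The constraint in (2.1) gives $\sum\dot p_j=0$ and
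$$\dot p_j=v_j\Big(x_j-\sum_kv_kx_k/V\Big).$$
Hence $|\dot p_j|+|\ddot p_j|\le Cv_j$.

Let $\Phi(z)=\prod_j\{1+p_j(z-1)\}$, and let subscripts on $\Phi$ indicate omitted factors. From $\Phi_j=\Phi-p_j(z-1)\Phi_j$, its analogue for $\Phi_{jk}$, and $\sum\dot p_j=0$, we obtain
$$
\dot\Phi=-(z-1)^2\sum_j\dot p_jp_j\Phi_j,\qquad
\dot\Phi_j=-(z-1)\dot p_j\Phi_j-(z-1)^2\sum_{k\ne j}\dot p_kp_k\Phi_{jk}.
$$
For $|z|\le e$ it follows that
$$|\Phi|+|\dot\Phi|+|\ddot\Phi|\le C(1+V|z-1|^2)^2\max_{j\ne k}\{|\Phi|,|\Phi_j|,|\Phi_{jk}|\},$$
where $\Phi_{jk}$ is absent if $n=1$.

Take $z=e^{y+\mathrm i\vartheta}$ with $|y|\le1$ and $|\vartheta|\le\pi$. Then
$$
|1-p_j+p_jz|^2=(1-p_j+p_je^y)^2-2v_je^y(1-\cos\vartheta),
$$
$$
\log(1-p_j+p_je^y)\le p_jy+\min(Cv_j,1/8)\,y^2.
$$
The maximum above is therefore at most $C\exp\{n\alpha y+\min(CV,n/8)y^2-cV\vartheta^2\}$. By Cauchy's formula, the coefficients of $z^s$ in $\Phi,\dot\Phi,\ddot\Phi$ are bounded by
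$$
C(1+V)^{-1/2}(1+Vy^2)^2\exp\{-y(s-n\alpha)+\min(CV,n/8)y^2\}.
$$
The choice $y=\operatorname{sign}(s-n\alpha)/\sigma_\alpha$ gives (B.1). The choice $y=(s-n\alpha)/n$ gives (B.2).

For the integral, substitute $x=n\alpha$ and note that $\sigma_\alpha^2$ is 1-Lipschitz in $x$. Where $|x-s|\le\sigma_{s/n}^2/2$, we have $\sigma_\alpha\asymp\sigma_{s/n}$. Elsewhere $1\le\sigma_\alpha^2\le3|x-s|$, so (B.1) is at most $Ce^{-\sqrt{|x-s|/3}}$. Both regions have bounded integral in $x$. ∎

**Lemma 2.** *Let $\beta_1=\min(\beta,2)$. Uniformly in the cluster and in $s$:*

(a) *$|\mathcal R_{\delta'}v|\le C\|v\|_\infty$;*

(b) *the map $\delta'\mapsto\mathcal R_{\delta'}u$ has Hölder norm of order $\beta_1$ at most $C$;*

(c) *$c\,r_0\le r\le C$.*

**Proof.** The map
$$t\mapsto\alpha=\frac1n\sum_j\frac{te^{L_j^T\delta'}}{1-t+te^{L_j^T\delta'}}$$
is a diffeomorphism of $[0,1]$. Its derivative is bounded below, and its derivatives of each order in $(t,\delta')$ are bounded. Its inverse $t(\alpha,\delta')$ therefore has bounded derivatives of each order. Changing variables,
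$$
\mathcal R_{\delta'}v=n\int_0^1q_\alpha(s;\delta')\,v\{t(\alpha,\delta'),W\}\,\partial_\alpha t(\alpha,\delta')\,d\alpha .
$$
Lemma 1 and the product rule give (a), (b) and the upper bound in (c).

For the lower bound, fix a small $x\in(0,\alpha_0/2)$. If $s<xn$ and $t\in[x,2x]$, then
$$
\pi(s;t,\delta)\ge\{(cx)^x(1-Cx)\}^n\ge e^{-n\alpha_0^2/32}\ge r_0,
$$
provided $x$ is small enough. Integrating against $u\ge u_0$ gives $r\ge cr_0$. The case $s>(1-x)n$ is symmetric.

Now let $xn\le s\le(1-x)n$, and write $P^b$ for the treatment law with intercept $b$. Choose a constant $b_*$ such that all treatment probabilities are at most $x/2$ at $b=-b_*$, and at least $1-x/2$ at $b=b_*$. We have
$$
\partial_bP^b(S\ge s)=\sum_jp_j(1-p_j)P^b(S-A_j=s-1)\le nP^b(S=s).
$$
By Chebyshev's inequality, the integral of the left side over $[-b_*,b_*]$ is at least $1/2$ once $n$ exceeds a constant. The density of $b_i$ is bounded below on this interval, so $r\ge c$. For bounded $n$, integrating over $t\in[1/3,2/3]$ gives $r\ge c$ directly. ∎

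We now return to the convention $n_i\le n$. For a union $\mathcal E$ of bins, let $U_i^{\mathcal E}$ be $U_i$ in (4.1) with the integral restricted to $\mathcal E$. Put
$$
\omega_{\mathcal E}(i,s)=\sqrt{n_i}\int_{\mathcal E}e^{-(s-n_i\alpha)^2/(4n_i)}\,dF(\alpha).
$$

**Lemma 3.** *The variable $U_i^{\mathcal E}(\delta')$ and its first two derivatives are bounded in absolute value by $C(\omega_{\mathcal E}r_0^2)(X_i)$. For every cluster,*
$$
\omega_{\mathcal E}\le C\sup_{\mathcal E}h,\qquad\frac1{n_i}\sum_s\omega_{\mathcal E}(i,s)^k\le C\int_{\mathcal E}h^k\quad(k=1,2).
$$

**Proof.** For $\alpha\in[\alpha_0,1-\alpha_0]$, the reciprocal probabilities in (4.1) and their first two derivatives are bounded. Also $e^{-(s-n_i\alpha)^2/(4n_i)}\le r_0^2$. The first claim follows from (B.2).

Bins have width at most $n_i^{-1/2}$, so
$$\omega_{\mathcal E}(i,s)\le C\int_{\mathcal E}\sqrt{n_i}\,e^{-(s-n_i\alpha)^2/(8n_i)}\,h(\alpha)\,d\alpha .$$
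The kernel multiplying $h$ has bounded integral in $\alpha$, and its sum over $s$ is at most $Cn_i$. This gives the remaining claims, with Cauchy–Schwarz for $k=2$. ∎

## C Proof of the asymptotic results for clusters of any size

Throughout, $N$ is large and $B_0\le B\le1+\log N$. By Lemma 2(c), we can choose $B_0\ge2$ so that $r\ge2r_0/B$. We repeatedly use $m\asymp N/B$ and $\varepsilon\ge1/(2\sqrt N)$.

**Lemma 4.** *There are bounded, mean-zero vectors $g_i$, each the same function of the treatments, covariates and pairing of cluster $i$, with the following property. With probability tending to one, for all $b=0,\dots,B$,*
$$
|\widehat\delta_b-\delta|\le\eta,\qquad\Big|\widehat\delta_b-\delta-\frac1m\sum_{i\in\text{batch }b}g_i\Big|\le C\eta^2 .
$$

**Proof.** Each cluster contributes to (4.2) a concave function whose first three derivatives are bounded. Given $\mathbf L_i$, $b_i$ and $A_{ij}\ne A_{ik}$, the probability of $A_{ij}=1$ is $\operatorname{expit}\{(L_{ij}-L_{ik})^T\delta\}$. The score at $\delta$ therefore has mean zero.

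Given $\mathbf L_i$, each pair is discordant with probability at least $c$. For $n_i\ge2$, a random pair satisfies
$$
E[(L_{ij}-L_{ik})(L_{ij}-L_{ik})^T\mid\mathbf L_i]=\frac2{n_i-1}\sum_l(L_{il}-\bar L_i)(L_{il}-\bar L_i)^T.
$$
Since $2\lfloor n_i/2\rfloor\ge n_i-1$, Assumption 3 shows that the expected negative Hessian $\Omega$ satisfies $\Omega\succeq cI$.

Fix a small $c'>0$. By Chebyshev's inequality, outside an event of probability $O(B/\log^2N)$, the mean score and mean Hessian of every batch are within $c'\eta$ of their expectations. For $|x|\le\eta$, the mean gradient at $\delta+x$ then equals the mean score minus $\Omega x$, up to $O(\eta^2)$. It points inward on $|x|=\eta$, and the objective is strictly concave on this ball. So the unique maximizer lies inside the ball. The expansion follows with $g_i$ equal to $\Omega^{-1}$ times the score. ∎

From now on we condition on batch 0 and assume $|\widehat\delta_0-\delta|\le\eta$. All bounds are uniform in this pilot value. Put
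$$
\kappa=B^{-4/(1-2\varrho)}N\varepsilon\le B^{-4}N\varepsilon,\qquad\varpi=\int hI(h>\kappa).
$$
The labels lo and hi refer to $\mathcal E=\{h\le\kappa\}$ and $\mathcal E=\{h>\kappa\}$. Write $\omega=\omega_{\rm lo}$. By Lemma 3 and (A.1),
$$
\omega\le C\kappa,\qquad \frac1{n_i}\sum_s\omega(i,s)^2\le CN\varepsilon^2\quad\text{for every }i. \tag{C.1}
$$
For one batch, define the linear map
$$
\mathcal M[U]=\frac1m\sum_i\frac{\lambda(X_i)U_i}{\max\{\widehat r(X_i),r_0(X_i)/B\}}.
$$

**Lemma 5.** *Let $U_i$ be the same function of the data of each cluster $i$, with $|U_i|\le C(\omega r_0^2)(X_i)$. Then*
$$
\mathcal M[U]-E\frac{U_i}{r(X_i)}=\sqrt B\,\varepsilon\,(\Gamma+R),\qquad E\Gamma=0,\quad E\Gamma^4\le C,\quad E|R|\le C/B.
$$
*Here $\sqrt B\varepsilon\Gamma$ is the centered average of $U_i/r(X_i)$ minus a function $\Xi$ of the treatments and covariates in the batch.*

**Proof.** In Steps 1–4 we condition on the covariates in the batch. Then $\phi,\lambda,\ell$ are fixed, the clusters are independent, and $m^{-1}\sum_iEv(X_i)=\int vr\,d\nu$ for every fixed function $v$.

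Let $dG=\lambda\,d\nu$, and write $\|\cdot\|$ for the norm of $L^2(G)$. Put $K(x,y)=\phi(x)^T\Sigma^{-1}\phi(y)$ and $\Pi v=\int K(\cdot,y)v(y)\,dG(y)$. By (4.3), $\Pi$ is self-adjoint with spectrum in $[0,1]$, and
$$
\int K(x,y)^2dG(y)\le\ell(x),\qquad K(x,y)^2\le\ell(x)\ell(y),\qquad\lambda\ell\le m.
$$
Let $\zeta_l(x)=\lambda(X_l)K(x,X_l)-E\{\lambda(X_l)K(x,X_l)\}$. Then
$$
\widehat r=\Pi r+\frac1m\sum_l\zeta_l,\qquad\frac1{m^2}\sum_lE\zeta_l(x)^2\le\frac{C\ell(x)}m. \tag{C.2}
$$

*Step 1: approximation.* After the cosine substitution in each coordinate, $u$ is a periodic function with bounded Hölder norm of order $\beta$. Its Sobolev norm of order $\beta_0<\beta$ is therefore bounded. That is, its Chebyshev coefficients satisfy $\sum_k(1+|k|)^{2\beta_0}u_k^2\le C$. By Cauchy–Schwarz, truncation at $|k|\le N^{1/(d+1)}$ has uniform error $O(N^{1/2-1/(2\varrho)})$.

The slope $\delta$ is an affine combination of $\delta^{(0)},\dots,\delta^{(p)}$ with bounded coefficients. By Lemma 2(b), the same combination of the $\mathcal R_{\delta^{(l)}}u$ equals $r+O(\eta^{\beta_1})$.

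Both errors are $O((NB)^{-1/2})$, because $\varrho<1/2$ and $\beta_1>1$. By Lemma 2(a), there is thus a vector $\mathbf c$ with $|\mathbf c|\le C$ and $\sup|r-\phi^T\mathbf c|\le C(NB)^{-1/2}$. Next, $(I-\Pi)\phi^T\mathbf c=(NB)^{-1}\phi^T\Sigma^{-1}\mathbf c$, and this has squared norm at most $|\mathbf c|^2/(NB)$. Since $G$ has mass at most 2,
$$
\|r-\Pi r\|^2\le C/(NB). \tag{C.3}
$$

*Step 2: leverage on small sets.* For a set $\mathcal D$ of points $(i,s)$, let $\Sigma_{\mathcal D}=\int_{\mathcal D}\phi\phi^TdG$. Then $\Sigma\succeq I/(NB)+\Sigma_{\mathcal D}$. A positive definite matrix $Q$ satisfies $(Q^{-1})_{jj}\ge1/Q_{jj}$. Together with Lemma 2(a), these facts give
$$
\int_{\mathcal D}\ell\,dG=\operatorname{tr}(\Sigma^{-1}\Sigma_{\mathcal D})
\le\sum_j\min\{1,NB(\Sigma_{\mathcal D})_{jj}\}
\le C\sum_k\min\Big\{1,\frac{NB\,\nu(\mathcal D)}{(1+|k|)^{2\beta_0}}\Big\}
\le C\{NB\,\nu(\mathcal D)\}^\varrho .
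$$
By (C.1), $\nu(\omega>y)\le CN\varepsilon^2/y^2$. Apply the last display to $\mathcal D=\{\omega>y\}$ and integrate over $y$. Since $2\varrho<1$,
$$
\frac1m\int\omega\ell\,dG\le\frac Cm\int_0^{C\kappa}\Big(\frac{BN^2\varepsilon^2}{y^2}\Big)^\varrho dy\le C\varepsilon B^{\varrho-3}\le C\varepsilon B^{-5/2}. \tag{C.4}
$$
Taking $\mathcal D$ to be the whole space gives $\int\ell\,dG\le C(NB)^\varrho$. Cauchy–Schwarz within each cluster and (C.1) then yield
$$
\frac1{m^2}\sum_iE\{(\lambda\omega\sqrt\ell)(X_i)\}\,E\{(\lambda\sqrt\ell)(X_i)\}
\le\frac{C\sqrt N\varepsilon}m\int\ell\,dG
\le C\varepsilon B^{1+\varrho}N^{\varrho-1/2}\le C\varepsilon B^{-5/2}. \tag{C.5}
$$

*Step 3: linearization.* Write $\widehat r(X_i)=r(X_i)+e_i+\zeta_i(X_i)/m$, where
$$e_i=(\Pi r-r)(X_i)+\frac1m\sum_{l\ne i}\zeta_l(X_i).$$
For $r\ge2a>0$ and real $e,e'$,
$$
\Big|\frac1{\max(r+e+e',a)}-\frac1r+\frac e{r^2}\Big|\le\frac{|e'|}{a^2}+\frac{4e^2}{r^2a}.
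$$
To see this, first remove $e'$ using the Lipschitz constant $a^{-2}$. If $r+e\ge a$, what remains equals $e^2/\{r^2(r+e)\}$. Otherwise $e\le-r/2$, and what remains is at most $\max(1/a,|e|/r^2)\le4e^2/(r^2a)$.

Apply the inequality with $a=r_0/B$. Put $V_i=\lambda(X_i)U_i/r(X_i)^2$, so that $|V_i|\le C(\lambda\omega)(X_i)$. We obtain
$$
\mathcal M[U]=\frac1m\sum_i\frac{\lambda(X_i)U_i}{r(X_i)}-\frac1m\sum_iV_ie_i+R_1,
$$
$$
|R_1|\le\frac{CB^2}m\sum_i(\lambda\omega)(X_i)\Big\{\frac{|\zeta_i(X_i)|}m+\frac{e_i^2}{r(X_i)}\Big\}.
$$
For the first term in braces, use
$$|\zeta_i(X_i)|\le(\lambda\ell)(X_i)+\sqrt{\ell(X_i)}\,E(\lambda\sqrt\ell)(X_i).$$
By (C.4) and (C.5), its contribution to $E|R_1|$ is at most $C\varepsilon B^{-1/2}$. By independence and (C.1)–(C.4), the second term contributes at most
$$
CB^2\int\omega\{(\Pi r-r)^2+\ell/m\}\,dG\le CB^2\Big\{\frac\kappa{NB}+\varepsilon B^{-5/2}\Big\}\le C\varepsilon B^{-1/2}.
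$$

Two further simplifications have errors of this order. First, $\lambda\ell=m$ wherever $\lambda<1$. Deleting $\lambda$ from the leading average therefore costs at most $Cm^{-1}\int\omega\ell\,dG$ in $L^1$. Second, deleting $\Pi r-r$ from $e_i$ in the linear term costs at most $C\|\omega\|\,\|\Pi r-r\|\le C\varepsilon B^{-1/2}$.

*Step 4: the double sum.* It remains to treat $m^{-2}\sum_{i\ne l}V_i\zeta_l(X_i)$. Each summand has mean zero given cluster $i$. Subtract from it its conditional mean given $X_l$. The resulting terms are uncorrelated unless they involve the same unordered pair of clusters. Their sum, divided by $m^2$, has second moment at most
$$
\frac2{m^4}\sum_{i\ne l}E\{V_i^2\zeta_l(X_i)^2\}\le\frac C{m^2}\int\omega^2\ell\,dG\le\frac{C\kappa}m\,\varepsilon B^{-5/2}\le C\varepsilon^2/B.
$$
To the sum of the conditional means, add the terms $i=l$, defined by using an independent copy of $(V_l,X_l)$ in place of $(V_i,X_i)$. By (C.5), this costs at most $C\varepsilon B^{-5/2}$ in $L^1$. The completed sum is
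$$
\Xi=\frac1m\sum_l\int\Psi\zeta_l\,dG=\frac1m\sum_l\big\{(\lambda\,\Pi\Psi)(X_l)-E(\lambda\,\Pi\Psi)(X_l)\big\},
$$
where $\Psi(i,s)=E(U_i\mid S_i=s,\mathbf L_i)/r(i,s)$ satisfies $|\Psi|\le C\omega$. All discarded terms have $L^1$ norm at most $C\varepsilon B^{-1/2}$, whatever the covariates. This proves $E|R|\le C/B$.

*Step 5: moments.* We have
$$\|\Pi\Psi\|\le C\sqrt N\varepsilon,\qquad|\lambda\Pi\Psi|\le\lambda\sqrt\ell\,\|\Psi\|\le C\sqrt{mN}\,\varepsilon.$$
Given the covariates, $\Xi/(\sqrt B\varepsilon)$ is therefore a sum of independent centered terms, each bounded by $C$, with total variance at most $C$. Such a sum has bounded fourth moment. By (C.1), the same argument applies unconditionally to the centered average of $U_i/r(X_i)$. ∎

**Proof of Theorem 2.** Work on the event of Lemma 4. By Taylor's theorem and Lemma 3,
$$
\widehat\theta_b=\mathcal M[U^{\rm lo}(\delta)]+\mathcal M[\nabla U^{\rm lo}(\delta)]^T(\widehat\delta_b-\delta)+O\big(\eta^2\mathcal M[\omega r_0^2]+\mathcal M[\omega_{\rm hi}r_0^2]\big).
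$$
The denominators in $\mathcal M$ are at least $r_0/B$, so the last term has expectation at most $CB(\eta^2+\varpi)$. Also $|\theta-E\{U_i^{\rm lo}(\delta)/r(X_i)\}|\le C\varpi$.

Let $\chi=E\{\nabla U_i^{\rm lo}(\delta)/r(X_i)\}$, so that $|\chi|\le C$. Lemma 5, applied to each coordinate, gives $E|\mathcal M[\nabla U^{\rm lo}(\delta)]-\chi|\le C\sqrt B\varepsilon$. On the event of Lemma 4, the middle term thus equals $m^{-1}\sum_i\chi^Tg_i$, up to an error with $L^1$ norm $O(\eta\sqrt B\varepsilon+\eta^2)$.

Now apply Lemma 5 to the first term. Both $B\eta^2$ and $\eta\sqrt B\varepsilon$ are $O(\varepsilon B^{-1/2})$, and $\sqrt B\varepsilon\ge c/\sqrt m$. Hence
$$
\widehat\theta_b-\theta=\sqrt B\,\varepsilon\,(\Gamma_b+R_b), \tag{C.6}
$$
where the $\Gamma_b$ are independent and identically distributed, $E\Gamma_b=0$ and $E\Gamma_b^4\le C$. The expectation of $|R_b|$ over the event of Lemma 4 is at most $C(B^{-1}+\sqrt B\,\varpi/\varepsilon)$.

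*Proof of (i).* Equation (3.1) gives $\varpi\le B^{4/(1-2\varrho)}\varepsilon$. For fixed $B$, the claim follows from (C.6).

*Proof of (ii).* In case (a), Proposition 1(a) and (A.2) give $\max h\le\sqrt{J/N}\,N\varepsilon\le\kappa$ for large $N$. So the set $\{h>\kappa\}$ is empty.

In case (b), the functions $h^2$ are uniformly integrable by Jensen's inequality. For large $N$ we have $\kappa\ge N^{1/4}$, and so
$$
\frac\varpi\varepsilon\le\frac1{\kappa\varepsilon}\int h^2I(h>\kappa)\le4B^{4/(1-2\varrho)}\int h^2I(h>N^{1/4})=O(B^{-2}).
$$

In both cases $\sum_b|R_b|=O_P(1)$. Let $\tau^2=E\Gamma_b^2\le C$, and let $s_\Gamma^2$ be the sample variance of the $\Gamma_b$. Then
$$
\frac{\widehat\theta-\theta}\varepsilon=\frac1{\sqrt B}\sum_b\Gamma_b+O_P(B^{-1/2}),\qquad
\frac{\widehat\sigma}\varepsilon=s_\Gamma+O_P(B^{-1/2}),\qquad
s_\Gamma^2=\tau^2+O_P(B^{-1/2}).
$$
This gives the length of the interval. For coverage, pass to subsequences on which one of two cases holds.

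- If $\tau\ge B^{-1/6}$, the Lyapunov ratio is at most $C/(B\tau^4)\to0$, and $\widehat\sigma/(\varepsilon\tau)\to_P1$. Therefore $(\widehat\theta-\theta)/\widehat\sigma\to_dN(0,1)$.
- If $\tau<B^{-1/6}$, then $\widehat\theta-\theta=o_P(B^{-1/8}\varepsilon)$, and coverage tends to one.

Finally, condition $\Gamma_b$ on all treatments, covariates and pairings in its batch. Only the variables $Z_i^{\rm lo}=U_i^{\rm lo}(\delta)/r(X_i)$ remain random. Since $mB\le N$,
$$\tau^2\ge\frac{E\operatorname{Var}(Z_i^{\rm lo}\mid\mathbf A_i,\mathbf L_i)}{N\varepsilon^2}.$$
By Lemma 3, $E(Z_i-Z_i^{\rm lo})^2\le C\int h^2I(h>\kappa)=o(1)$, whereas $N\varepsilon^2\ge1/4$. Under (4.4), $\tau$ is therefore bounded away from zero and the first case applies.

These conclusions hold along every sequence of pilot values within $\eta$ of $\delta$. By Lemma 4 they hold unconditionally. ∎

## D Proof of the lower bound

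**Proof of Theorem 3.** Put $\varphi=\min\{1,h/(N\varepsilon)\}$. By (3.1),
$$
\int\varphi\,dF=\varepsilon,\qquad\int\varphi^2\,d\alpha\le\frac1{N\varepsilon}\int h\varphi\,d\alpha=\frac1N.
$$
The fullest bin has mass at least $1/J$, so $\max\varphi\le J\varepsilon$.

One of the four measures $H_a^\pm$, call it $H^*$, satisfies $\int\varphi\,dH^*\ge c\varepsilon$. Fix the corresponding $a$, and define
$$
\bar\varphi(s)=\sup\{\varphi(\alpha):\alpha\in\operatorname{supp}H^*,\ |s-n\alpha|\le2\sqrt n\},
$$
with $\sup\emptyset=0$. Each bin enters this supremum for at most $C\sqrt n$ values of $s$. Since $P(S_i=s)\le C/n$ by Lemma 2,
$$
E\bar\varphi(S_i)^2\le C\int\varphi^2\,d\alpha\le C/N. \tag{D.1}
$$

Let $Q_i$ be uniform on $[-1,1]$ and independent of $(\mathbf L_i,\mathbf A_i)$. For $v\in[0,1]$, define
$$
Y_{ij}(\mathbf a)=M\,I(a_j=a)\operatorname{sign}\Big\{v\,\bar\varphi\Big(\sum_ka_k\Big)-Q_i\Big\}.
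$$
These outcomes satisfy Assumptions 1 and 3, and their estimand is
$$
\theta_v=Mv\int E\Big[\frac1n\sum_jE_\alpha\{\bar\varphi(S_i)\mid A_{ij}=a,\mathbf L_i\}\Big]\,dH_a(\alpha),
$$
where $E_\alpha$ denotes expectation under $P_\alpha$.

Under $P_\alpha(\cdot\mid A_{ij}=a,\mathbf L_i)$, the second moment of $S_i-n\alpha$ is at most $n/4+1$. For $\alpha\in\operatorname{supp}H^*$, Chebyshev's inequality shows that the inner expectation is at least $\varphi(\alpha)/2$. The support of the opposite part of $H_a$ is at positive distance from $\operatorname{supp}H^*$. On that support, the same inequality bounds the inner expectation by $C\max\varphi/n\le C\varepsilon/\sqrt n$. For $n\ge n_0$ we conclude that $|\theta_v|\ge cv\varepsilon$, whereas $\theta_0=0$.

The data of a cluster are a function of $(\mathbf L_i,\mathbf A_i)$ and one sign with conditional mean $v\bar\varphi(S_i)$. By (D.1), the chi-squared divergence of the sample law at $v$ from that at $0$ is at most $(1+Cv^2/N)^N-1$. For a small constant $v$ this is at most 1, so the total variation distance is at most $1/2$.

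The events $\{|\widetilde\theta-\theta_0|<|\theta_v|/2\}$ and $\{|\widetilde\theta-\theta_v|<|\theta_v|/2\}$ are disjoint. Hence, under at least one of the two laws, the error is at least $|\theta_v|/2$ with probability at least $1/4$. ∎

The same construction verifies the example after Theorem 2. Let $H_a=F$ and $H_{1-a}=0$, and let $Z_i^1$ be $Z_i$ with all outcomes replaced by one. Then $E\{Z_i^1\bar\varphi(S_i)\}\ge\varepsilon/2$, so (D.1) and Cauchy–Schwarz give $E(Z_i^1)^2\ge cN\varepsilon^2$. An independent additive cluster effect of variance $\varsigma^2$ gives $\operatorname{Var}(Z_i\mid\mathbf A_i,\mathbf L_i)\ge\varsigma^2(Z_i^1)^2$, and (4.4) follows.
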